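# Active learning of low-rank dynamics: optimal rates and a √d gain from adaptive stimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holographic optogenetics lets an experimenter choose both which neurons to stimulate and when. We determine, up to logarithmic factors, what is gained by making these choices adaptively when $d$ neurons are governed by an unknown linear system with $r$ latent dimensions. We give a polynomial-time policy that excites at most $\gamma$ neurons at once and, after $N$ steps at noise variance $\sigma^2$, estimates the impulse response with squared error
$$\widetilde O\Big(\frac{\sigma^2}{\gamma N}\big(\psi d^2+rd^{3/2}\big)\Big),$$
where $\psi\le r$ is an explicit function of the poles. The guarantee involves no Gramian, Hankel singular value or pole separation, and both terms are necessary. We also find the active and passive minimax $\mathcal H_\infty$ risks over all systems of order $r$ and memory $\tau\ge r$. They differ by a factor of $\min\{\sqrt d,\tau/r\}$, whereas the design criterion for a static connectivity matrix allows only a factor of two. The analysis rests on a determinant inequality showing that a low-order system has low rank locally in time and frequency.

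## 1 Introduction

The activity of a large neural population often follows low-dimensional dynamics, and in motor cortex these dynamics have a prominent oscillatory component [1]. Photostimulation can probe them causally, but experimental time is scarce. It is therefore important to know how much time can be saved by choosing each stimulus in light of the responses seen so far.

Wagenmaker et al. [2] approached this question by summing responses over time, which reduces the dynamics to a $d\times d$ connectivity matrix of rank $r$. Their procedure aims stimuli at its right singular vectors $V$, and in experiments it cuts the required data by up to a factor of two. Their design criterion leaves little further room. For an input Gram matrix $\Sigma$, it is
$$(d-r)\,\mathrm{tr}\big((V^\top\Sigma V)^{-1}\big)+r\,\mathrm{tr}(\Sigma^{-1}).$$
The second term is at least $rd^2/\mathrm{tr}\,\Sigma$, and an isotropic design attains a total of at most twice this value.

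Summing over time discards a second resource, since a slowly decaying mode responds most strongly near its own frequency. The frequencies are unknown, however. Once $d$ is large, fitting a model well enough to design inputs for it can cost as much as solving the problem passively. The achievable gain thus depends on whether modes can be located long before they can be estimated.

We show that they can. In units of $\sigma^2/(\gamma N)$, locating the modes contributes $rd^{3/2}$ to the squared error, and learning how they couple to the neurons contributes $\psi d^2$. Passive stimulation incurs $rd^2$. Theorem 1 attains the first two terms from a single trajectory of sparse, nonnegative stimuli, without knowing the order or the poles, and it allows for model misspecification. Theorems 2 and 3 show that each term is necessary. Theorem 4 gives the resulting minimax gain, which reaches $\sqrt d$ and goes no higher.

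## 2 Related Work

**Designing Neural Stimulation.** The closest work is [2], from which we take the problem and the output-noise model. It analyzes a static estimator under fixed inputs and evaluates its adaptive procedure empirically. Later work benchmarks such procedures on non-normal networks [3] and develops Bayesian designs for nonlinear dynamics [4].

**Identification of Low-Order Systems.** With white inputs, Lee [5] attains the parametric $\mathcal H_2$ rate with logarithmic dependence on the memory, using singular value thresholding at several time scales. Our passive $\mathcal H_2$ upper bound is a version of that result for sparse stimuli. Ostrovskii [6] treats scalar signals obeying an unknown recurrence, and Zhang et al. [7] treat high-dimensional observations with few inputs. Sums of Poisson kernels appear in classical formulas for the asymptotic variance of a transfer function estimate [8, 9]. Optimizing those formulas over the input spectrum suggests the quantity $\psi$.

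**Active Learning for Dynamical Systems.** Classical adaptive input design is optimal asymptotically for a fixed system [10]. Finite-time results cover fully observed states [11, 12] and finite hypothesis classes [13]. For scalar filters, Tu et al. [14] show that adaptivity saves at most a logarithm in estimating the $\mathcal H_\infty$ norm, in line with the limits of adaptive sparse sensing [15]. Our guarantees are uniform over partially observed systems, including those whose modes are too weak to estimate. This is the regime in which the term $rd^{3/2}$ appears.

**Techniques.** Removing Blaschke factors greedily is the idea behind adaptive Fourier decomposition [16, 17]. Screening before measuring follows distilled sensing [18]. Our screening statistic combines precision sampling [19] with the chi-square test, whose $\sqrt d$ detection scale is classical [20]. We tune by Lepski's method [21].

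## 3 Preliminaries

### 3.1 Low-Rank Dynamical Models

At each time $t=1,\dots,N$ we apply a stimulus $u_t$ and observe
$$y_t=\sum_{s=0}^{t-1}G_su_{t-s}+w_t,\qquad u_t\in\mathcal U:=\{u\in[0,1]^d:\|u\|_0\le\gamma\},$$
where $G_s\in\mathbb R^{d\times d}$, $\gamma\in\{1,\dots,d\}$, and the $w_t\sim\mathcal N(0,\sigma^2I)$ are independent. A *policy* chooses $u_t$ from $y_1,\dots,y_{t-1}$ and its own randomness, and finally returns an estimate $\widehat G$. It is *passive* if its inputs do not depend on the observations.

Our upper bounds assume known $R>0$ and $\tau\ge1$ with
$$\|G_t\|_F\le Re^{-t/\tau}\quad\text{for all }t.\tag{1}$$

We identify $G$ with $G(z)=\sum_tG_tz^t$. The symbol $\int$ denotes the average over $\zeta$ in the unit circle, and $|E|$ the normalized length of a subset of the circle. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are
$$\|G\|^2=\sum_t\|G_t\|_F^2=\int\|G(\zeta)\|_F^2,\qquad \|G\|_\infty=\max_{|\zeta|=1}\|G(\zeta)\|_{\rm op}.$$
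Applied to $\widehat G-G$, they measure prediction error for white-noise stimuli and for worst-case stimuli, respectively.

A system $G=(A,B,C)$ has *order* $r\ge1$ if $G_t=CA^tB$, where $A$ is $r\times r$ with eigenvalues $\lambda_1,\dots,\lambda_r$ in the open unit disc. We call these its *poles*. The realization need not be minimal, and $A$ need not be diagonalizable.

### 3.2 The Effective Order

Define
$$P_\lambda(\zeta)=\frac{1-|\lambda|^2}{|1-\lambda\zeta|^2},\qquad K_A=\sum_{k=1}^rP_{\lambda_k},\qquad \psi(A)=\Big(\int\sqrt{K_A}\Big)^2 .$$
We call $\psi(A)$ the *effective order*. Since $\int K_A=r$, we have $\psi(A)\le r$, with equality for a static matrix ($A=0$).

Slow modes have much smaller effective order. Write $\lesssim$ for inequality up to an absolute constant. Direct integration gives
$$\int\frac1{|1-\lambda\zeta|}\lesssim\log\frac e{1-|\lambda|},\qquad\text{so}\qquad \sqrt{\psi(A)}\lesssim\sum_k\sqrt{1-|\lambda_k|}\,\log\frac e{1-|\lambda_k|}.\tag{2}$$
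If all poles have modulus $e^{-1/\tau}$, then $\psi(A)\lesssim r^2\log^2(e\tau)/\tau$.

## 4 Active Learning of Low-Rank Dynamics

### 4.1 Estimation Error under Adaptive Stimulation

Fix $\delta\in(0,1/3]$ and let $L=\log\big(N(1+R/\sigma)/\delta\big)$.

**Theorem 1.** *Let $N\ge c_0\,d\tau L^8$ for a sufficiently large absolute constant $c_0$. There is a policy, given only $(d,N,\gamma,\sigma,R,\tau,\delta)$, such that for every $G$ satisfying (1), with probability at least $1-\delta$,*
$$\|\widehat G-G\|^2\lesssim L^{38}\inf_{G^\circ}\Big\{\|G-G^\circ\|^2+\frac{\sigma^2}{\gamma N}\big(\psi(A)\,d^2+r\,d^{3/2}\big)\Big\}.$$
*The infimum is over all systems $G^\circ=(A,B,C)$ of all orders $r$. The expected number of arithmetic operations and singular value decompositions is polynomial in $N$.*

Up to logarithms, the condition on $N$ asks for one memory length per neuron. Neither this condition nor the bound degrades when poles collide or modes become weak.

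The next two results show that both terms are needed. They use only the constraint $\|u_t\|_2^2\le\gamma$, so dense or inhibitory stimuli of the same power would not help.

**Theorem 2.** *Let $G^\circ=(A,B^\circ,C)$ have order $r$, with $(A,C)$ observable and all poles of modulus at most $e^{-1/\tau}$. For every policy, even one that knows $G^\circ$, there is $G=(A,B,C)$ with $\|G-G^\circ\|^2\le\pi^2\sigma^2rd^2/(\gamma N)$ such that*
$$\mathbb E_G\|\widehat G-G\|^2\gtrsim\frac{\sigma^2}{\gamma N}\cdot\frac{\psi(A)\,d^2}{\log^2(e\tau)}.$$

**Theorem 3.** *Fix any system $G^\circ$, an integer $1\le m\le d/2$, and $\rho\in[0,1)$. For every policy there is a system $\Delta$ of order $2m$, with all poles of modulus $\rho$ and $\|\Delta_t\|_F^2\le(1-\rho^2)\rho^{2t}\sigma^2md^{3/2}/(\gamma N)$, such that $G=G^\circ+\Delta$ satisfies*
$$\mathbb E_G\|\widehat G-G\|^2\gtrsim\frac{\sigma^2}{\gamma N}\,m\,d^{3/2}.$$

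Theorem 2 is the cost of estimation when the poles are known. Theorem 3 is the cost of weak modes at unknown frequencies. Their contribution to $\psi$ vanishes as $\rho\to1$, so the second term cannot be absorbed into the first.

### 4.2 Active Unwinding

The policy repeatedly finds where the unexplained response has the most energy, stimulates there, and removes what it has learned with an all-pass filter. This form of removal creates no new poles, so the residual never becomes harder to learn.

**Tiles.** Set $M=\lceil100L\rceil$, $T=\lceil\tau M\rceil$ and $J=\lceil M\log(1+T/M)\rceil$. For each scale $j=0,\dots,J$, let $\ell_j=e^{-j/M}$ and $m_j=\lceil8M/\ell_j\rceil$. The set $\mathcal Q_j$ of *tiles* at scale $j$ consists of the pairs $Q=(j,\xi)$ with $\xi^{m_j}=1$. For such a tile, and a vector- or matrix-valued function $F$ on the circle, put
$$\ell_Q=\ell_j,\quad\lambda_Q=(1-\ell_j)\bar\xi,\quad p_Q(z)=\Big(\frac{\ell_j}{1-\lambda_Qz}\Big)^M,\quad F_Q=\ell_j^{-1/2}\int F\,\overline{p_Q}.$$
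Thus $F_Q$ measures $F$ near frequency $\xi$, at lags around $M(1-\ell_j)/\ell_j$.

**All-pass filters.** Let $H^2$ be the space of $\mathbb C^d$-valued power series with square-summable coefficients. Write $\mathsf P_+$ and $\mathsf P_{\mathcal W}$ for the orthogonal projections onto $H^2$ and onto a subspace $\mathcal W$. Operators act on matrices column by column.

An *all-pass filter* is a rational $d\times d$ function that is analytic on the closed disc and unitary on the circle. Each subspace $\mathcal W$ used below has an all-pass filter $\Theta_{\mathcal W}$ with $H^2=\mathcal W\oplus\Theta_{\mathcal W}H^2$ (Lemma A.1).

**Experiments.** Appendix A.3 constructs two experiments from stimuli in $\mathcal U$. Screen$(\Theta)$ returns scores $h_Q$ that approximate $\|(\Theta^*G)_Q\|_F^2$. Sweep$(S)$ stimulates all neurons with power spectrum $S$ and returns a raw estimate of $G$.

Let $n=c_2N/(dL^{12})$, where $c_2$ is a small absolute constant, and let $c_1$ be a large one.

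> **Algorithm 1: Active Unwinding**, with parameter $\chi>0$.
>
> Start from $\Theta=I$ and $\widehat G=0$. Repeat for $\lceil c_1L^5\rceil$ epochs:
>
> 1. Run Screen$(\Theta)$. Sort the tiles of each scale by decreasing score, and let $i(Q)\ge1$ be the position of $Q$ within its scale.
> 2. Set $S(\zeta)=n\sum_Q\dfrac1{i(Q)\,|1-\lambda_Q\zeta|}$. Run Sweep$(S)$ twice, obtaining $\widetilde G^{(1)}$ and $\widetilde G^{(2)}$.
> 3. Let $\Pi_Q$ project onto the top $\hat k_Q=\min\{d,\lfloor\chi/(i(Q)^2\ell_Q)\rfloor\}$ left singular vectors of $(\Theta^*\widetilde G^{(1)})_Q$.
> 4. Let $\mathcal W$ be the span of the functions $a(1-\lambda_Qz)^{-k}$ over all $Q$, $a\in\mathrm{range}\,\Pi_Q$ and $1\le k\le M$.
> 5. Update $\widehat G\leftarrow\widehat G+\Theta\,\mathsf P_{\mathcal W}(\Theta^*\widetilde G^{(2)})$, and then $\Theta\leftarrow\Theta\Theta_{\mathcal W}$.
>
> Return the real parts of the coefficients of $\widehat G$.

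The policy of Theorem 1 runs this algorithm for $O(L)$ values of $\chi$ and selects among the outputs, as described in Appendix A.4.

## 5 The Gain from Actively Stimulating a Neural Population

### 5.1 Active versus Passive Stimulation

Let $\mathcal G_r$ be the class of all order-$r$ systems satisfying (1). Let $\mathcal G_r^{\rm slow}$ be the subclass whose poles all have modulus $e^{-1/\tau}$, at arbitrary frequencies.

**Theorem 4.** *Let $r$ be even with $2\le r\le\min\{d,\tau\}$, let $R\ge9\sigma d$, and put $L_0=\log(3N(1+R/\sigma))$. Suppose $N/(d\tau L_0^8)$ exceeds a sufficiently large absolute constant. Up to absolute constants and powers of $L_0$, the minimax expected losses are $\sigma^2/(\gamma N)$ times the following.*

| Loss | Class | Passive policies | All policies |
|---|---|---|---|
| squared $\mathcal H_\infty$ error | $\mathcal G_r$ | $\tau d^2$ | $rd^2+\tau d^{3/2}$ |
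| squared $\mathcal H_2$ error | $\mathcal G_r^{\rm slow}$ | $rd^2$ | $r^2d^2/\tau+rd^{3/2}$ |

*In both rows the gain from adaptivity is $\min\{\sqrt d,\tau/r\}$. In the first row, two batches of stimuli suffice to attain it.*

A polynomial gain requires both a large population and a long memory. When $\tau\ge r\sqrt d$, nearly all of the remaining difficulty lies in detecting the modes.

### 5.2 Direct Responses to Stimulation

A stimulated neuron also responds directly, which adds a diagonal term of high order to $G$. The model of [2] includes such terms, and its connectivity error is measured off the diagonal. For example, the first-order model $G_t=(\alpha I+UV^\top)^t(D+U'V'^\top)$, with $D$ diagonal and factors of rank $r$, equals the diagonal sequence $\alpha^tD$ plus a system of order $4r$. Let $\mathrm{off}(\cdot)$ set diagonal entries to zero.

**Corollary 5.** *Suppose $d\ge2$ and $N/(d\tau L^9)$ exceeds a sufficiently large absolute constant. Then Theorem 1 holds with $\mathrm{off}(\widehat G-G)$ and $\mathrm{off}(G-G^\circ)$ in place of $\widehat G-G$ and $G-G^\circ$, and with $L^{40}$ in place of $L^{38}$.*

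## 6 Discussion

We have characterized the error of active identification of low-order linear dynamics, up to logarithms, and shown that adapting the timing of stimulation can give a polynomial gain. Three limitations remain. First, the logarithmic factors are large and unoptimized, so the bounds do not certify a practical gain at present population sizes. Second, the noise is white and enters at the output. Spontaneous activity with an unknown spectrum would change which frequencies are informative. Finally, the dynamics are linear, and driving a real circuit at resonance may engage nonlinearities.

## References

[1] M. Churchland et al. Neural population dynamics during reaching. *Nature*, 2012.

[2] A. Wagenmaker, L. Mi, M. Rozsa, M. Bull, K. Svoboda, K. Daie, M. Golub, K. Jamieson. Active learning of neural population dynamics using two-photon holographic optogenetics. *NeurIPS*, 2024.

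[3] M. Müller, M. Hennig, L. Bashford, N. Kudryashova. Benchmarking geometric assumptions in active learning for non-normal neural dynamics. arXiv:2611.41063.

[4] J. Arbelaiz, A. Arora, J. Pillow. Information-theoretic receding-horizon active learning of nonlinear dynamical systems. arXiv:2609.36712.

[5] H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006.

[6] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[7] Y. Zhang, S. Talebi, N. Li. Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. *ICML*, 2024.

[8] B. Ninness, H. Hjalmarsson, F. Gustafsson. The fundamental role of general orthonormal bases in system identification. *IEEE Trans. Automat. Control*, 1999.

[9] L.-L. Xie, L. Ljung. Asymptotic variance expressions for estimated frequency functions. *IEEE Trans. Automat. Control*, 2001.

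[10] L. Gerencsér, H. Hjalmarsson. Adaptive input design in system identification. *CDC*, 2005.

[11] A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. *COLT*, 2020.

[12] K. Ito, A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518.

[13] N. Chatzikiriakos, K. Jamieson, A. Iannelli. High effort, low gain: fundamental limits of active learning for linear dynamical systems. arXiv:2509.11907.

[14] S. Tu, R. Boczar, B. Recht. Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855.

[15] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013.

[16] T. Qian, Y.-B. Wang. Adaptive Fourier series: a variation of greedy algorithm. *Adv. Comput. Math.*, 2011.

[17] D. Alpay, F. Colombo, T. Qian, I. Sabadini. Adaptive orthonormal systems for matrix-valued functions. *Proc. Amer. Math. Soc.*, 2017.

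[18] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.

[19] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[20] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[21] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[23] B. Sz.-Nagy, C. Foias, H. Bercovici, L. Kérchy. *Harmonic Analysis of Operators on Hilbert Space*. Springer, 2010.

[24] H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

## Appendix A. Proof of Theorem 1

Put $\epsilon=2^{-M}$ and $\eta^2=\sigma^2/(\gamma n)\ge\sigma^2/N$. We have $J\lesssim L^2$ and $\ell_j\ge1/T$. For large $c_0$, both $T$ and the total number of tiles are at most $N$.

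Call a quantity *negligible* if it is at most $\sigma N^{-10}$. By (1), $\sum_{t\ge T}\|G_t\|_F$ and $\epsilon\sqrt T\|G\|$ are at most $\sigma N^{-60}$. For a matrix $X$ with singular values $s_i(X)$, let $\mathrm{tail}_k(X)=\sum_{i>k}s_i(X)^2$.

"With high probability" means with conditional probability at least $1-e^{-10L}$. We use at most $N^3$ such events, so all of them hold together with probability at least $1-\delta$. The following standard bounds for centered Gaussians hold with high probability [22]. Here $a,b$ range over unit vectors.

* **(G1)** Any Gaussian vector $z$ satisfies $\|z\|^2\lesssim L\,\mathbb E\|z\|^2$.
* **(G2)** If $z\in\mathbb C^d$ and $\mathbb E|a^*z|^2\le\varsigma^2$, then $\big|\|z\|^2-\mathbb E\|z\|^2\big|\lesssim L\sqrt d\,\varsigma^2$.
* **(G3)** If $Z$ is $d\times O(d)$ and $\mathbb E|a^*Zb|^2\le\varsigma^2$, then $\|Z\|_{\rm op}^2\lesssim Ld\,\varsigma^2$.

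### A.1 Two facts about analytic functions

Let $\mathsf Df=(f-f(0))/z$ be the backward shift on $H^2$. For an all-pass filter $\Theta$, we have $(\mathsf P_+\Theta^*f)_t=\sum_s\Theta_s^*f_{t+s}$. So $\mathsf P_+\Theta^*$ is a contraction that commutes with $\mathsf D$, and
$$\mathsf P_+\Theta^*(A,B,C)=\Big(A,\;B,\;\sum_s\Theta_s^*CA^s\Big).\tag{3}$$

The first lemma is the classical Blaschke–Potapov construction.

**Lemma A.1.** *Let $\mathcal W\subset H^2$ be finite-dimensional and $\mathsf D$-invariant, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\mathsf D$ on $\mathcal W$, with multiplicity. Then $H^2=\mathcal W\oplus\Theta_{\mathcal W}H^2$ for an all-pass filter $\Theta_{\mathcal W}$. Moreover, $\mathcal W$ has an orthonormal basis with $\|\varphi_i(\zeta)\|_2^2=P_{\lambda_i}(\zeta)$.*

*Proof.* A normalized eigenvector has the form $\varphi_1=\sqrt{1-|\lambda_1|^2}\,a/(1-\lambda_1z)$, with $\|a\|_2=1$ and $|\lambda_1|<1$. Its orthogonal complement is $\{f:a^*f(\bar\lambda_1)=0\}=\Theta_1H^2$, where
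$$\Theta_1=I-aa^*+\frac{z-\bar\lambda_1}{1-\lambda_1z}\,aa^* .$$
Hence $\mathcal W=\mathbb C\varphi_1\oplus\Theta_1\mathcal W'$ with $\mathcal W'=\mathsf P_+\Theta_1^*\mathcal W$. The map $\mathsf P_+\Theta_1^*$ commutes with $\mathsf D$ and has kernel $\mathbb C\varphi_1$. So $\mathcal W'$ is invariant, with eigenvalues $\lambda_2,\dots,\lambda_k$. Multiplication by $\Theta_1$ preserves pointwise norms on the circle, and the claim follows by induction. ∎

For a measurable subset $E$ of the circle, define the outer function
$$g_E(z)=\exp\Big(2\log\epsilon\int_E\frac{\zeta+z}{\zeta-z}\Big).$$
It is bounded by one. Almost everywhere, its boundary modulus is $\epsilon^2$ on $E$ and $1$ off $E$. Also $g_E(0)=\epsilon^{2|E|}$ and $|g_E(\bar\lambda)|=\epsilon^{2\int_EP_\lambda}$.

Write $q^\#(z)=\overline{q(\bar z)}$. We use von Neumann's inequality [23]: if $\|A\|_{\rm op}\le1$, the spectrum of $A$ lies in the open disc, and $q$ is bounded and analytic there, then $\|q(A)\|_{\rm op}\le\sup|q|$.

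**Lemma A.2.** *For such $A$ and $q$, suppose $|q|\le1$ on the circle and $|q|\le\epsilon^2$ off $E$. Then $q^\#(A)$ is within $\epsilon$, in operator norm, of a matrix of rank at most $2\int_EK_A$.*

*Proof.* Let $X=g_E^\#(A)$. By von Neumann's inequality, $\|X\|_{\rm op}\le1$ and $\|q^\#(A)X\|_{\rm op}\le\epsilon^2$. Furthermore,
$$|\det X|=\prod_k|g_E(\bar\lambda_k)|=\epsilon^{2\int_EK_A}.$$
So at most $2\int_EK_A$ singular values of $X$ are below $\epsilon$. Let $\Pi$ project onto the left singular vectors of the remaining ones. Then $\Pi=XY$ with $\|Y\|_{\rm op}\le1/\epsilon$, which gives $\|q^\#(A)\Pi\|_{\rm op}\le\epsilon$. The matrix $q^\#(A)(I-\Pi)$ has the required rank. ∎

### A.2 Low-order systems have low rank on tiles

Let $I_Q=\{\zeta:|1-\lambda_Q\zeta|\le4\ell_Q\}$. Then $|p_Q|\le1$ on the circle, $|p_Q|\le\epsilon^2$ off $I_Q$, and
$$\int|p_Q|\le\int\frac{\ell_Q^2}{|1-\lambda_Q\zeta|^2}\le\ell_Q .$$
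If $\zeta\in I_{(j,\xi)}$, then $|\zeta-\xi|\le5\ell_j$. So each point lies in $O(L)$ of the arcs at any one scale, and $\sum_{Q\in\mathcal Q_j}|p_Q|\lesssim L$.

**Lemma A.3.** *If the columns of $F$ lie in $H^2$, then*
$$\sum_{Q\in\mathcal Q_j}\|F_Q\|_F^2\lesssim L\|F\|^2\ \text{ for each }j,\qquad \sum_{\text{all }Q}\|F_Q\|_F^2\ge\frac{\|F\|^2}{40M}-\|\mathsf D^TF\|^2 .$$

*Proof.* Cauchy–Schwarz gives $\|F_Q\|_F^2\le\int|p_Q|\,\|F(\zeta)\|_F^2$. Summing proves the first bound.

For the second, let $w_j(t)=\binom{t+M-1}{t}\ell_j^M(1-\ell_j)^t$, the negative binomial probabilities. Then
$$F_{(j,\xi)}=\ell_j^{-1/2}\sum_tw_j(t)F_t\xi^t,\qquad \sum_{t\ge m_j}w_j(t)\le\Pr[\mathrm{Bin}(m_j,\ell_j)<M]\le e^{M-8M(1-1/e)}\le\epsilon^4.\tag{4}$$
By the discrete Parseval identity and $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$,
$$\sum_{Q\in\mathcal Q_j}\|F_Q\|_F^2\ge\frac{m_j}{\ell_j}\Big(\frac12\sum_{t<m_j}w_j(t)^2\|F_t\|_F^2-\epsilon^8\|F\|^2\Big).$$

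For $t<T$, put $\ell=M/(t+M)$, and assign $t$ to the scale $j\le J$ with $e^{-1/M}\ell<\ell_j\le\ell$. Note that $t<m_j$. The distribution $\mathrm{Bin}(t+M,\ell)$ has mean and mode $M$. By Markov's inequality, at least half its mass lies on $\{0,\dots,2M-1\}$, so its mass at $M$ is at least $1/(4M)$. Therefore
$$w_j(t)\ge e^{-1}\frac M{t+M}\binom{t+M}M\ell^M(1-\ell)^t\ge\frac1{4e(t+M)}.\tag{5}$$
As $m_j/\ell_j\ge8(t+M)^2/M$, each $\|F_t\|_F^2$ with $t<T$ receives weight at least $1/(30M)$. The subtracted terms total at most $N^2\epsilon^8\|F\|^2$, and the claim follows. ∎

A slow pole contributes to every coarser tile near its frequency. Part (b) of the next lemma shows that most of these contributions can be ignored, and this is what produces $\psi$.

**Lemma A.4.** *Let $F=(A,B,C)$ have order $r$, with $C$ possibly complex, and put $\bar k_Q=\lfloor2\int_{I_Q}K_A\rfloor$.*

*(a) Each $F_Q$ is within Frobenius distance $\epsilon\sqrt T\|F\|$ of a matrix of rank at most $\bar k_Q$, and $\sum_{Q\in\mathcal Q_j}\bar k_Q\lesssim Lr$.*

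*(b) For $\theta\in[1/N,1]$ there are integers $0\le k_Q\le\bar k_Q$ such that, at every scale,*
$$\sum_{Q\in\mathcal Q_j}\sqrt{k_Q\ell_j}\lesssim L\sqrt{\psi(A)/\theta},\qquad \sum_{Q\in\mathcal Q_j}\mathrm{tail}_{k_Q}(F_Q)\lesssim L^2\theta\|F\|^2 .$$

*Proof.* The case $F=0$ is trivial. Restricting to the controllable subspace can only decrease $K_A$. After a change of basis we may therefore assume $AA^*+BB^*=I$. Then $A$ and $B$ are contractions and $\|C\|_F=\|F\|$.

For bounded analytic $q$ we have $\int F\bar q=Cq^\#(A)B$. Part (a) follows from Lemma A.2 with $q=p_Q$ and $E=I_Q$, together with the $O(L)$ overlap of the arcs.

For (b), define
$$a_Q=\int_{I_Q}\sqrt{K_A},\qquad D_Q=\Big\{\zeta\in I_Q:\sqrt{K_A(\zeta)}>\frac{a_Q}{\theta\ell_j}\Big\},\qquad k_Q=\Big\lfloor2\int_{I_Q\setminus D_Q}K_A\Big\rfloor .$$
Then $|D_Q|\le\theta\ell_j$ and $k_Q\ell_j\le2a_Q^2/\theta$. Since $\sum_{Q\in\mathcal Q_j}a_Q\lesssim L\sqrt{\psi(A)}$, the first bound holds.

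Now let $g=g_{D_Q}$ and split $p_Q=p_Qg+p_Q(1-g)$. Lemma A.2 applies to $p_Qg$ with $E=I_Q\setminus D_Q$. So $\ell_j^{-1/2}\int F\overline{p_Qg}$ is within $\epsilon\sqrt T\|F\|$ of a matrix of rank at most $k_Q$. For the other part, $\int|1-g|^2\le2(1-g(0))\le3M\theta\ell_j$, and Cauchy–Schwarz gives
$$\Big\|\ell_j^{-1/2}\int F\,\overline{p_Q(1-g)}\Big\|_F^2\le3M\theta\int|p_Q|^2\|F(\zeta)\|_F^2 .$$
Sum over $\mathcal Q_j$, using $\sum_Q|p_Q|^2\lesssim L$ and $m_jT\epsilon^2\le\theta$. ∎

### A.3 The experiments

Call $S$ a *spectrum* if it is a nonzero, nonnegative combination of functions $1/|1-\lambda\zeta|$ with $|\lambda|\le1-1/T$. Positive constants are spectra. By the triangle inequality, every spectrum satisfies
$$S(\zeta)\le(1+T|\zeta-\xi|)\,S(\xi).\tag{6}$$

**Lemma A.5 (probing).** *Let $v\in[-1,1]^d$ be $\gamma$-sparse and let $S$ be a spectrum. Whatever inputs came before, $O(T+L^2\int S)$ steps with inputs in $\mathcal U$ yield a trigonometric polynomial $Y=Gv+Z+b$. Here $b$ depends only on the inputs and is uniformly negligible. The term $Z$ is centered Gaussian with known law, depends only on fresh noise, and satisfies*
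$$\mathbb E|\langle Z,f\rangle|^2\le\sigma^2\int\frac{\|f(\zeta)\|_2^2}{S(\zeta)}\quad\text{for all square-integrable }f.$$

*Proof.* Let $\xi$ range over the $2T$-th roots of unity. Put $\bar S(\xi)=S(\xi)+S(\bar\xi)$ and
$$a_\xi=\pm\Big(\frac{\bar S(\xi)}{4\log(8T)\sum_{\xi'}\bar S(\xi')}\Big)^{1/2},\qquad x_t=\sum_\xi a_\xi\xi^{-t},$$
with equal signs at $\xi$ and $\bar\xi$. The sequence $x_t$ is real and has period $2T$. By Hoeffding's inequality, random signs give $\max_t|x_t|\le1$ with probability at least $1/2$. Resample until they do.

Play the positive part of $x_tv$ for $k+1$ periods, and then its negative part for $k+1$ periods. Discard the first period of each run and subtract the two records. With $G^{<T}=\sum_{t<T}G_tz^t$, this gives $2Tk$ vectors
$$y_t'=\sum_\xi a_\xi\xi^{-t}G^{<T}(\xi)v+w_t'+b_t,$$
where the $w_t'\sim\mathcal N(0,2\sigma^2I)$ are independent and $\|b_t\|_2\le2\sqrt d\sum_{s\ge T}\|G_s\|_F$.

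The vector $Y_\xi=(2Tka_\xi)^{-1}\sum_ty_t'\xi^t$ estimates $G^{<T}(\xi)v$. Its noise satisfies $\mathbb EZ_\xi Z_{\xi'}^*=0$ for $\xi\ne\xi'$, and $\mathbb EZ_\xi Z_\xi^*=\varsigma_\xi^2I$ with
$$\varsigma_\xi^2=\frac{\sigma^2}{Tka_\xi^2}\lesssim\frac{\sigma^2L\int S}{kS(\xi)}.$$
Here we used $\sum_\xi\bar S(\xi)\lesssim T\int S$, which follows from (6).

To interpolate, let $\beta_t$ equal one on $[0,T]$, vanish outside $(-T,2T)$, and be linear in between. Set $V(\zeta)=(2T)^{-1}\sum_t\beta_t\zeta^t$ and $Y(\zeta)=\sum_\xi V(\zeta\bar\xi)Y_\xi$. This reproduces polynomials of degree below $T$. Summing by parts twice gives $|V(\zeta)|\lesssim(1+T|1-\zeta|)^{-2}$, so $\int|V|\lesssim1/T$. By Cauchy–Schwarz and (6),
$$\mathbb E|\langle Z,f\rangle|^2\lesssim\frac{\sigma^2L\int S}{kT}\int\|f(\zeta)\|_2^2\sum_\xi\frac{|V(\zeta\bar\xi)|}{S(\xi)}\lesssim\frac{\sigma^2L^2\int S}{kT}\int\frac{\|f(\zeta)\|_2^2}{S(\zeta)}.$$
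Take $k$ to be a large constant times $L^2\int S/T$, rounded up. Finally, (6) gives $a_\xi^{-2}\lesssim LT^2$, so the bias is negligible. ∎

Let $\gamma'$ be the largest power of two not exceeding $\gamma$. Split the neurons into blocks of size $\gamma'$, and place the rows of a Hadamard matrix on each block, truncating them on the last block. This gives a family $\mathcal V$ of at most $2d$ patterns in $\{0,\pm1\}^d$, each $\gamma$-sparse, with $\sum_{v\in\mathcal V}vv^\top=\gamma'I$.

**Sweep$(S)$** probes each $v\in\mathcal V$ with spectrum $S$ and returns $\widetilde G=\gamma'^{-1}\sum_vY_vv^\top$. For any vectors $z_v$, in both the operator and the Frobenius norm,
$$\Big\|\gamma'^{-1}\sum_vz_vv^\top\Big\|\le\gamma'^{-1/2}\big\|[z_v]_{v\in\mathcal V}\big\|.\tag{7}$$

**Screen$(\Theta)$** draws $v_1,\dots,v_{4|\mathcal V|}$ independently and uniformly from $\mathcal V$. It probes $v_i$ with the constant spectrum $n|\mathcal V|/i$, obtaining $Y_i$ with noise $Z_i$. For each tile it computes
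$$\frac{|\mathcal V|}{\gamma'}\max_i\frac{\widehat X_i}i,\qquad\text{where }\ \widehat X_i=\|(\Theta^*Y_i)_Q\|_2^2-\mathbb E\|(\Theta^*Z_i)_Q\|_2^2 .$$
The score $h_Q$ is the median of this statistic over $O(L)$ independent repetitions.

**Lemma A.6.** *Let $F=\mathsf P_+\Theta^*G$, and let $\nu$ be a sufficiently large constant times $L\sqrt d\,\eta^2$. For each $Q$, with high probability,*
$$\tfrac18\|F_Q\|_F^2-\nu\le h_Q\le15\|F_Q\|_F^2+\nu .$$

*Proof.* Since $p_Q$ is analytic, $(\Theta^*G)_Q=F_Q$. Apply Lemma A.5 to $f=\ell_Q^{-1/2}p_Q\Theta a$ for unit vectors $a$, noting that $\|f\|\le1$. The noise $(\Theta^*Z_i)_Q$ then has variance at most $\varsigma_i^2=\sigma^2i/(n|\mathcal V|)$ in every direction.

Let $X_i=\|F_Qv_i\|_2^2$. The cross term between signal and noise in $\widehat X_i$ is $O(\sqrt{LX_i}\,\varsigma_i)$ with high probability. Together with (G2), this gives, for all $i$,
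$$|\widehat X_i-X_i|\le X_i/2+O(L\sqrt d\,\varsigma_i^2).$$

The $X_i$ are i.i.d. with mean $\mu=\gamma'\|F_Q\|_F^2/|\mathcal V|$, and they are at most $|\mathcal V|\mu$. If $\mu=0$, they all vanish. Otherwise, for $x>0$,
$$\sum_i\Pr[X_i\ge ix]=\mathbb E\min\{4|\mathcal V|,\lfloor X_1/x\rfloor\}.$$
This is at most $0.1$ for $x=10\mu$ and at least $3$ for $x=\mu/4$. Hence $\max_iX_i/i\in[\mu/4,10\mu]$ with probability at least $0.9-e^{-3}$.

Each repetition therefore obeys the stated bounds with probability at least $0.8$. Hoeffding's inequality gives the claim for the median. ∎

### A.4 Analysis of the algorithm

We need one perturbation bound. If $\Pi$ projects onto the top $k$ left singular vectors of $X+E$, then
$$\|(I-\Pi)X\|_F\le2\sqrt{\mathrm{tail}_k(X)}+2\sqrt k\,\|E\|_{\rm op}.\tag{8}$$
To see this, let $W$ project onto the top $k$ right singular vectors of $X$. The left side is at most $\|X(I-W)\|_F+\|EW\|_F+\|(I-\Pi)(X+E)W\|_F$. The last term is at most $\big(\sum_{k<i\le2k}s_i(X+E)^2\big)^{1/2}$, and $s_i(X+E)\le s_i(X)+\|E\|_{\rm op}$.

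Set $\theta=c_3L^{-5}$ for a small absolute constant $c_3$. The constants are chosen in the order $c_3,c_1,c_2,c_0$, so we may assume $\theta\ge1/N$. Define
$$\chi_\star=\inf_{G^\circ}\Big\{\theta^{-3}\psi(A)+\frac r{\sqrt d}+\frac{\|G-G^\circ\|^2}{d\eta^2}\Big\}.$$
Suppose $\chi>\chi_\star$, and fix $G^\circ$ for which the expression in braces is at most $\chi$.

**Step 1: the selected directions miss little energy.** Consider one epoch, and let $F=\mathsf P_+\Theta^*G$ be the residual. By (3), $F^\circ=\mathsf P_+\Theta^*G^\circ$ has the same matrix $A$ as $G^\circ$. Also $\|F-F^\circ\|^2\le\chi d\eta^2$. Take the integers $k_Q$ of Lemma A.4 for $F^\circ$. Applying Lemma A.3 to $F-F^\circ$ gives
$$\sum_{Q\in\mathcal Q_j}\mathrm{tail}_{k_Q}(F_Q)\lesssim L^2\theta\|F\|^2+L\chi d\eta^2 .$$

For $f=\ell_Q^{-1/2}p_Q\Theta a$ with $a$ a unit vector, the spectrum in line 2 satisfies
$$\int\frac{\|f(\zeta)\|_2^2}{S(\zeta)}\le\frac{i(Q)}n\int\Big(\frac{\ell_Q}{|1-\lambda_Q\zeta|}\Big)^{2M-1}\le\frac{i(Q)\,\ell_Q}n .$$
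By Lemma A.5, (7) and (G3), with high probability
$$\big\|(\Theta^*\widetilde G^{(1)})_Q-F_Q\big\|_{\rm op}^2\lesssim Ld\eta^2\,i(Q)\,\ell_Q .\tag{9}$$

Fix a scale, and call $Q$ *covered* if $k_Q\le\chi/(i(Q)^2\ell_Q)$. For a covered tile, $\hat k_Q\ge\min\{k_Q,d\}$, so (8) and (9) give
$$\|(I-\Pi_Q)F_Q\|_F^2\lesssim\mathrm{tail}_{k_Q}(F_Q)+L\chi d\eta^2/i(Q).$$

An uncovered tile has $k_Q\ge1$ and $1/i(Q)<\sqrt{k_Q\ell_Q/\chi}$. Its score is at most the average of the top $i(Q)$ scores. Lemmas A.6 and A.3 therefore give $\|F_Q\|_F^2\lesssim L\|F\|^2/i(Q)+\nu$. By Lemma A.4,
$$\sum_{Q\text{ uncovered}}\|F_Q\|_F^2\lesssim L^2\sqrt{\frac{\psi(A)}{\theta\chi}}\,\|F\|^2+Lr\nu\lesssim L^2\theta\|F\|^2+L^2\chi d\eta^2,$$
where we used $\psi(A)\le\theta^3\chi$ and $r\le\chi\sqrt d$. Since $\sum_{Q\in\mathcal Q_j}1/i(Q)\lesssim L$, the two cases combine to give
$$\sum_{Q\in\mathcal Q_j}\|(I-\Pi_Q)F_Q\|_F^2\lesssim L^2\big(\theta\|F\|^2+\chi d\eta^2\big).\tag{10}$$

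**Step 2: the residual contracts.** The identity $\mathsf D(1-\lambda z)^{-k}=\lambda\sum_{i=1}^k(1-\lambda z)^{-i}$ shows that $\mathcal W$ is $\mathsf D$-invariant. By Lemma A.1, the next residual $F^+=\mathsf P_+\Theta_{\mathcal W}^*F$ satisfies
$$F=\mathsf P_{\mathcal W}F+\Theta_{\mathcal W}F^+,\qquad\|F^+\|^2=\|F\|^2-\|\mathsf P_{\mathcal W}F\|^2.\tag{11}$$

We have $p_Qa\in\mathcal W$ for $a\in\mathrm{range}\,\Pi_Q$, so $\Pi_QF_Q=\Pi_Q(\mathsf P_{\mathcal W}F)_Q$. Also, $\|\mathsf D^TF\|\le\|\mathsf D^TG\|$ is negligible. Using both parts of Lemma A.3, and summing (10) over the $O(L^2)$ scales,
$$O(L^3)\,\|\mathsf P_{\mathcal W}F\|^2\ge\sum_Q\|\Pi_QF_Q\|_F^2\ge\frac{\|F\|^2}{40M}-O(L^4)\big(\theta\|F\|^2+\chi d\eta^2\big).$$

Choose $c_3$ so that the term containing $\theta$ is at most $\|F\|^2/(80M)$. Then, while $\|F\|^2$ exceeds a large constant times $L^5\chi d\eta^2$, each epoch multiplies it by at most $1-cL^{-4}$, for an absolute $c>0$. It never increases. Initially
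$$\|G\|^2/(\chi d\eta^2)\le2\tau NR^2/\sigma^2\le e^{3L}.$$
So for large $c_1$ the final residual satisfies $\|F\|^2\lesssim L^5\chi d\eta^2$.

**Step 3: the accumulated noise.** The space $\mathcal W$ is a sum over $Q$ of invariant subspaces of dimension at most $M\hat k_Q$, on which $\mathsf D$ has only the eigenvalue $\lambda_Q$. Its basis from Lemma A.1 therefore satisfies
$$\sum_i\|\varphi_i(\zeta)\|_2^2\le M\sum_Q\hat k_QP_{\lambda_Q}(\zeta)\le\sum_Q\frac{2M\chi}{i(Q)^2|1-\lambda_Q\zeta|^2}\le\frac{2M\chi S(\zeta)^2}{n^2}.$$
By (2), $\int S\lesssim nL^4$. The noise $Z_v$ of the second sweep is independent of $\mathcal W$, so Lemma A.5 gives
$$\mathbb E\|\mathsf P_{\mathcal W}\Theta^*Z_v\|^2=\sum_i\mathbb E|\langle Z_v,\Theta\varphi_i\rangle|^2\lesssim\sigma^2L^5\chi/n .$$
By (7) and (G1), $\|\mathsf P_{\mathcal W}\Theta^*(\widetilde G^{(2)}-G)\|^2\lesssim L^6\chi d\eta^2$ with high probability.

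Iterating (11) writes $G-\widehat G$ as an orthogonal sum of the final residual and one such noise term per epoch, each multiplied by an all-pass filter. Taking real parts cannot increase the error. Hence the output $\widehat G_\chi$ satisfies
$$\|\widehat G_\chi-G\|\le\varepsilon(\chi)\quad\text{whenever }\chi>\chi_\star,$$
where $\varepsilon(\chi)^2$ is an absolute constant times $L^{11}\chi d\eta^2$.

**Step 4: choosing $\chi$.** Run the algorithm for $\chi=2^i/\sqrt d$, $0\le i\le20L$. We have $1/\sqrt d\le\chi_\star\le4e^{3L}$, where the upper bound comes from $G^\circ=0$. So the grid contains a value $\chi_0\in(\chi_\star,2\chi_\star]$.

Let $\hat\chi$ be the smallest grid value such that $\|\widehat G_{\hat\chi}-\widehat G_\chi\|\le2\varepsilon(\chi)$ for all grid values $\chi\ge\hat\chi$. The value $\chi_0$ has this property. So $\hat\chi\le\chi_0$, and $\|\widehat G_{\hat\chi}-G\|\le3\varepsilon(\chi_0)$. Substituting $\theta^{-3}\asymp L^{15}$ and $d\eta^2\asymp L^{12}\sigma^2d^2/(\gamma N)$ gives the bound of the theorem.

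It remains to count steps. By Lemma A.5, an epoch uses $O\big(d(LT+L^6n)\big)$ time steps. There are $O(L^6)$ epochs in all, so the total is $O(d\tau L^8+dnL^{12})$. This is at most $N$ for small $c_2$ and large $c_0$. All computations are linear algebra on rational functions of degree polynomial in $N$. ∎

## Appendix B. Proofs of the Lower Bounds

Write $\hat u_j(\zeta)=\sum_{t=1}^Nu_{t,j}\zeta^t$, so that $\sum_j\int|\hat u_j|^2\le\gamma N$. Let $\mathbf e_j$ be the standard basis vectors.

### B.1 Proof of Theorem 2

Choose real coordinates in which the observability Gramian is $I$. Then $x\mapsto C(I-zA)^{-1}x$ is an isometry from $\mathbb C^r$ onto an invariant subspace on which $\mathsf D$ acts as $A$. By Lemma A.1, $\mathbb C^r$ has an orthonormal basis $x_k$ whose images have squared modulus $P_{\lambda_k}$. Projecting $\widehat G$ onto the linear family of systems $(A,B,C)$ reduces the problem to estimating $B$ in Frobenius norm.

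Put $\beta^2=\sigma^2d/(\gamma N)$. Give the entries of $B-B^\circ$ independent densities $(\pi\beta)^{-1}\cos^2(x/2\beta)$ on $[-\pi\beta,\pi\beta]$. This prior is supported in the stated neighborhood and has Fisher information $\beta^{-2}I$.

The van Trees inequality [24] bounds the Bayes risk below by $\mathrm{tr}\big((\mathcal I+\beta^{-2}I)^{-1}\big)$, where $\mathcal I$ is the Fisher information averaged over the prior. The scores of successive observations are martingale differences. So for any policy, $\mathcal I$ is the Hermitian form
$$\mathcal I(X)=\sigma^{-2}\,\mathbb E\sum_{t\le N}\Big\|\sum_{s<t}CA^sXu_{t-s}\Big\|_2^2 .$$
By Parseval's identity, $\mathcal I(x_k\mathbf e_j^\top)\le\sigma^{-2}\int P_{\lambda_k}\mathbb E|\hat u_j|^2$.

Evaluate the trace in the orthonormal basis $x_k\mathbf e_j^\top$ and use convexity of $1/x$ twice. This gives
$$\text{Bayes risk}\ \ge\sum_{k,j}\frac1{\mathcal I(x_k\mathbf e_j^\top)+\beta^{-2}}\ge\frac{\sigma^2d^2}{2\gamma N}\sum_k\frac1{\int P_{\lambda_k}S},\qquad S:=\frac12+\frac{\sum_j\mathbb E|\hat u_j|^2}{2\gamma N}.\tag{12}$$
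Note that $\int S\le1$.

It remains to compare the last sum with $\psi(A)$. Fix a pole $\lambda$ and put $\ell=1-|\lambda|\ge1/(2\tau)$. For $\zeta,\xi$ on the circle, let $a=|1-\lambda\zeta|$ and $b=|1-\lambda\xi|$. Both are at least $\ell$, so $|\zeta-\xi|+1/(2\tau)\le a+b+\ell\le3ab/\ell$. It follows that
$$P_\lambda(\zeta)P_\lambda(\xi)\le\frac{4\ell^2}{a^2b^2}\le\frac{12}{|1-\lambda\zeta|\,\big(|\zeta-\xi|+1/(2\tau)\big)}.$$

Let $W(\zeta)$ be the average over $\xi$ of $S(\xi)/\big(|\zeta-\xi|+1/(2\tau)\big)$, so that $\int W\lesssim\log(e\tau)$. Integrate the last display against $S(\xi)$, divide by $W(\zeta)$, and apply (2). This yields $\int P_\lambda/W\lesssim\log(e\tau)/\int P_\lambda S$. By Cauchy–Schwarz,
$$\psi(A)\le\int W\cdot\int\frac{K_A}W\lesssim\log^2(e\tau)\sum_k\frac1{\int P_{\lambda_k}S}.$$
Combined with (12), this proves the theorem. ∎

### B.2 Proof of Theorem 3

Put $D=8\gamma N/d$ and $\alpha^2=c\sigma^2/(D\sqrt d)$, for a small absolute constant $c\le1$. Draw distinct indices $j_1,\dots,j_m$ uniformly. Independently, draw uniform $b_k\in\{0,1\}$, $a_k\in\{\pm1\}^d$ and $\omega_k\in[0,2\pi)$. Set
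$$\Delta=\alpha\sum_{k=1}^mb_kf_k(z)\,a_k\mathbf e_{j_k}^\top,\qquad f_k(z)=\sqrt{1-\rho^2}\sum_t\rho^t\cos(\omega_kt)z^t .$$
This system has the stated order, poles and size. With $\lambda=\rho e^{i\omega_k}$,
$$\|f_k\|^2=\tfrac12+\tfrac12(1-\rho^2)\,\mathrm{Re}\,\frac1{1-\lambda^2}\ge\tfrac12,\qquad|f_k|^2\le\tfrac12(P_\lambda+P_{\bar\lambda}).$$
In particular, $\mathbb E_{\omega_k}|f_k(\zeta)|^2\le1$ for every $\zeta$.

Consider the test that declares $b_k=1$ when $\|(\widehat G-G^\circ)\mathbf e_{j_k}\|^2\ge\alpha^2d/8$. Whenever it errs, column $j_k$ contributes at least $\alpha^2d/8$ to the loss. We show that it errs with probability at least $1/4$. The Bayes risk is then at least $m\alpha^2d/32$, which is the claim.

Condition on $(j_k,\omega_k)$ and on the parameters of all other modes. Let $\mathbb P_0$ be the law of the experiment when $b_k=0$, and let $\mathbb P_1$ be its law when $b_k=1$, averaged over $a_k$. Mode $k$ adds $\alpha x_ta_k$ to $y_t$, where $x_t$ is the $t$-th coefficient of $f_k\hat u_{j_k}$. This number is determined before $y_t$ is observed.

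Let $\mathcal B$ be the event $\sum_{t\le N}x_t^2>D$. The law $\mathbb P_0$ does not depend on $(j_k,\omega_k)$, and $j_k$ is uniform over at least $d/2$ values given the other modes. The average of $\mathbb E_0\sum_tx_t^2$ over $(j_k,\omega_k)$ is therefore at most $2\gamma N/d$. By Markov's inequality, the average of $\mathbb P_0(\mathcal B)$ is at most $1/4$.

Define $\widetilde{\mathbb P}_1$ like $\mathbb P_1$, but with $\tilde x_t=x_t\mathbf 1\{\sum_{s\le t}x_s^2\le D\}$ in place of $x_t$. For any $a\in\mathbb R^d$, the likelihood ratio
$$\Lambda_a=\exp\Big(\sigma^{-2}\sum_t\big(\alpha\tilde x_t\,a^\top w_t-\tfrac12\alpha^2\tilde x_t^2\|a\|_2^2\big)\Big)$$
has mean one under $\mathbb P_0$. Moreover,
$$\Lambda_a\Lambda_{a'}=\Lambda_{a+a'}\exp\Big(\sigma^{-2}\alpha^2a^\top a'\sum_t\tilde x_t^2\Big).$$
Since $\sum_t\tilde x_t^2\le D$, for independent uniform sign vectors $a,a'$ we obtain
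$$\mathbb E_0\big(d\widetilde{\mathbb P}_1/d\mathbb P_0\big)^2\le\mathbb E\exp\big(c\,|a^\top a'|/\sqrt d\big).$$
The right side tends to one as $c\to0$, uniformly in $d$. So for small $c$, $\mathrm{TV}(\mathbb P_0,\widetilde{\mathbb P}_1)\le1/8$.

The laws $\mathbb P_1$ and $\widetilde{\mathbb P}_1$ agree off $\mathcal B$. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac18+\widetilde{\mathbb P}_1(\mathcal B)\le\tfrac14+\mathbb P_0(\mathcal B).$$
This averages to at most $1/2$, so every test errs with probability at least $1/4$. ∎

## Appendix C. Proofs for Section 5

### C.1 Upper bounds in Theorem 4

Take $\delta=e^{-4L_0}$, so that $L\asymp L_0$. Both norms of $G$ are at most $2\tau R$. Replacing an estimate of norm above $4\tau R$ by zero does not increase its error, and it caps the loss at $36\tau^2R^2$. The failure event then contributes $O(\sigma^2/N^2)$ to the risk. It is thus enough to prove bounds that hold with probability $1-\delta$.

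**Active, $\mathcal H_2$.** This is Theorem 1 combined with (2).

**Passive, $\mathcal H_2$.** Run Algorithm 1 without screening and with $S\equiv n$, so that all inputs are fixed in advance. The argument for (9) now bounds the squared operator-norm error by $O(Ld\eta^2)$. By Lemma A.4(a), $(\Theta^*\widetilde G^{(1)})_Q=X+E$, where $X$ has rank at most $\bar k_Q$, $\|X-F_Q\|_F$ is negligible, and $\|E\|_{\rm op}\le\kappa$ for a known $\kappa\asymp\sqrt{Ld}\,\eta$.

Let $\Pi_Q$ keep the singular values above $\kappa$. Then $\mathrm{rank}\,\Pi_Q\le\bar k_Q$ and $\|(I-\Pi_Q)X\|_F^2\le4\bar k_Q\kappa^2$. So (10) holds with $\chi=r$. In Step 3,
$$\mathbb E\|\mathsf P_{\mathcal W}\Theta^*Z_v\|^2\le\sigma^2\dim\mathcal W/n\lesssim\sigma^2L^4r/n.$$
Steps 2 and 3 therefore give squared error $O(L^{11}rd\eta^2)$.

**A bound on the $\mathcal H_\infty$ norm.** We claim that every matrix polynomial $F$ of degree below $T$ satisfies
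$$\|F\|_\infty\lesssim L^4\max_Q\ell_Q^{-1/2}\|F_Q\|_{\rm op}.\tag{13}$$

Let $\mathcal T_j$ be the interval of lags assigned to scale $j$ in Lemma A.3, and put $V_j(\zeta)=\sum_{t\in\mathcal T_j}\zeta^t/w_j(t)$. By (5), $1/w_j\lesssim L/\ell_j$ on $\mathcal T_j$. Since $w_j$ is unimodal, summation by parts gives
$$|V_j(\zeta)|\lesssim\frac L{\ell_j}\min\{m_j,|1-\zeta|^{-1}\}.$$
Inverting the discrete Fourier transform in (4),
$$\sum_{t\in\mathcal T_j}F_t\zeta^t=\frac{\ell_j^{1/2}}{m_j}\sum_\xi F_{(j,\xi)}V_j(\zeta\bar\xi)+O\big(LT\epsilon^4\|F\|_\infty\big),$$
where the remainder comes from lags $t\ge m_j$. The first term has norm $O(L^2)\max_Q\ell_Q^{-1/2}\|F_Q\|_{\rm op}$. Summing over the $O(L^2)$ scales and absorbing the remainders proves (13).

Given estimates $X_Q$ of $G_Q$, let $\widehat G$ minimize $\max_Q\ell_Q^{-1/2}\|\widehat G_Q-X_Q\|_{\rm op}$ over real polynomials of degree below $T$. Comparing with $G^{<T}$ and using (13), we have, up to a negligible term,
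$$\|\widehat G-G\|_\infty^2\lesssim L^8\max_Q\ell_Q^{-1}\|X_Q-G_Q\|_{\rm op}^2.\tag{14}$$

**Passive, $\mathcal H_\infty$.** Run one sweep with $S\equiv n$ and set $X_Q=\widetilde G_Q$. The maximum in (14) is $O(LTd\eta^2)$.

**Active, $\mathcal H_\infty$.** Run Screen$(I)$, and then one sweep with the spectrum of line 2. Set $X_Q=\widetilde G_Q$ if $h_Q>2\nu$, and $X_Q=0$ otherwise.

By Lemmas A.4(a) and A.6, tiles with $\bar k_Q=0$ have $h_Q\le2\nu$. So only $O(Lr)$ tiles per scale are kept, and these have $i(Q)\lesssim Lr$. By (9), each kept tile contributes $O(L^2rd\eta^2)$ to the maximum in (14). Every other tile has $\|G_Q\|_F^2\le24\nu$, and so contributes at most $24T\nu\lesssim L^2\tau\sqrt d\,\eta^2$.

Substituting $\eta^2\asymp L^{12}\sigma^2d/(\gamma N)$ gives the stated upper bounds.

### C.2 Lower bounds in Theorem 4

Let $\rho=e^{-1/\tau}$ and $G^\circ=0$. The prior of Theorem 2 is then supported on $\|G\|\le\pi\sigma d$. We state the risks below in units of $\sigma^2/(\gamma N)$.

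**Active, $\mathcal H_2$.** Let $A$ be $\rho$ times the cyclic shift on $\mathbb R^r$ with one sign reversed, so that $A^r=-\rho^rI$. Let $C$ have a single nonzero entry. This pair is observable. Every $G=(A,B,C)$ satisfies $G_{t+r}=-\rho^rG_t$, so $\|G_t\|_F\le e\rho^t\|G\|$. The prior therefore lies in $\mathcal G_r^{\rm slow}$. Moreover,
$$K_A(\zeta)=r\,\frac{1-\rho^{2r}}{|1+\rho^r\zeta^r|^2}\le4\tau,\qquad\text{so}\qquad\psi(A)\ge\frac{(\int K_A)^2}{\max K_A}\ge\frac{r^2}{4\tau}.$$
Theorem 2 gives the term $r^2d^2/\tau$, using systems with a single nonzero row. Theorem 3 with $m=r/2$ gives the term $rd^{3/2}$, and its systems also lie in $\mathcal G_r^{\rm slow}$.

**Passive, $\mathcal H_2$.** Let $A$ be $\rho$ times a block diagonal matrix of $r/2$ uniformly random planar rotations. Let $C$ be $\sqrt{1-\rho^2}$ times an isometric embedding of $\mathbb R^r$ in $\mathbb R^d$. Then $\|G_t\|_F\le\rho^t\|G\|$, so the prior again lies in $\mathcal G_r^{\rm slow}$.

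For a passive policy, the function $S$ in (12) does not depend on $A$. Each $\int P_{\lambda_k}S$ therefore has mean at most one over the rotations. By Jensen's inequality, (12) averages to at least $rd^2/2$.

**$\mathcal H_\infty$.** Let $\Delta$ have order $k$ and all poles of modulus $\rho$. Expanding its columns in the basis of Lemma A.1, and using (2) and Cauchy–Schwarz, gives $\int\|\Delta(\zeta)\|_F\lesssim L\sqrt{k/\tau}\,\|\Delta\|$. If $\Delta(\zeta)$ has rank at most four for every $\zeta$, then $\|\Delta\|^2\le2\|\Delta\|_\infty\int\|\Delta(\zeta)\|_F$, and so
$$\|\Delta\|_\infty^2\gtrsim\frac\tau{kL^2}\|\Delta\|^2.\tag{15}$$

An estimator can be replaced by an approximately nearest member of a given family, at the cost of a constant factor in $\mathcal H_\infty$ error. Thus (15), applied to differences of members, transfers the $\mathcal H_2$ lower bounds. The single-row family gives the term $rd^2$. The family $\mathcal G_2^{\rm slow}\subset\mathcal G_r$ gives $\tau d^{3/2}$ for all policies and $\tau d^2$ for passive ones. ∎

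### C.3 Proof of Corollary 5

Index the neurons in binary. For each bit position and bit value, let $\mathcal J$ be the set of neurons having that value in that position, and let $\Pi_{\mathcal J}$ be the coordinate projection. There are $O(L)$ such sets.

We simulate the system $(I-\Pi_{\mathcal J})G\,\Pi_{\mathcal J}$ by setting inputs outside $\mathcal J$ to zero and replacing outputs in $\mathcal J$ with fresh noise. Run the policy of Theorem 1 on each of these systems in turn, dividing $N$ and $\delta$ equally among them. Inputs from earlier runs affect only the negligible bias in Lemma A.5.

The comparison system $(I-\Pi_{\mathcal J})G^\circ\Pi_{\mathcal J}$ has the same matrix $A$ as $G^\circ$, and its distance from the simulated system is at most $\|\mathrm{off}(G-G^\circ)\|$. Every off-diagonal entry lies in at least one of these blocks. Read each entry from one block that contains it, and sum the $O(L)$ error bounds. ∎
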